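# A Conservation Law and the Sharp Minimax Risk of Adaptive Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a $k$-sparse vector in $\mathbb R^n$ from $m$ adaptively chosen linear measurements of norm at most one, in Gaussian noise of variance $\sigma^2$. Arias-Castro, Candès and Davenport (2013) proved that the worst-case squared error is at least a small constant times $\sigma^2kn/m$, a factor $\log(n/k)$ below what nonadaptive designs achieve. We close this gap, including the constant. If $n/k\to\infty$ and $m/(k\log\log(n/k))\to\infty$, the minimax risk is $(\kappa+o(1))\sigma^2kn/m$, where $\kappa$ is the value of a stopping problem for one Brownian motion. For nonnegative signals $\kappa=2/e$, and for signed signals $1.14<\kappa<1.28$. The proof maps every sensing procedure into the achievable region of a single-coordinate problem, and then attains the optimum over that region with few measurements. As an application, the optimal error probability of compressive binary search at amplitude $\mu$ is $\exp(-\mu^2m/(2\sigma^2n))+o(1)$.

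## 1 Introduction

Sparse linear regression is a basic problem of high-dimensional learning, in which a vector with $k$ nonzero entries out of $n$ is estimated from $m$ noisy linear measurements. When the measurement vectors are fixed in advance, the problem is well understood. With unit-norm vectors, every design has worst-case squared error at least of order $\sigma^2(kn/m)\log(n/k)$ (Candès and Davenport, 2013). The sharp leading constant is $2$, both in the sequence model (Donoho et al., 1992) and for Gaussian designs (Su and Candès, 2016).

In adaptive sensing, the learner chooses each vector after seeing the earlier outcomes. Arias-Castro, Candès and Davenport (2013) asked how much this can help. They proved the lower bound $c_k\sigma^2kn/m$ for $k<n/2$, with $c_k\ge1/33$ in general and $c_k=1/7$ for large $k$. So the gain is at most logarithmic.

Gains have since been shown for several related criteria. Sequential sampling of single coordinates recovers weaker signals than any fixed design (Haupt et al., 2011; Malloy and Nowak, 2014b), and Castro (2014) gave corresponding lower bounds. Bisection recovers the support with $O(k\log n)$ measurements when all nonzero entries exceed a level of order $\sigma\sqrt{(n/m)\log k}$ (Malloy and Nowak, 2014a). In a model where the noise is part of the signal, Indyk et al. (2011) obtained approximate recovery with constant probability from $O(k\log\log(n/k))$ measurements. To our knowledge, the minimax risk itself has remained undetermined.

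Even for locating one positive entry of size $\mu$, the published bounds differ by a constant factor. Error probability below $1/2$ requires $\mu^2m/(\sigma^2n)>1$ (Davenport and Arias-Castro, 2012), while the value $16\log2$ suffices (Malloy and Nowak, 2012). Exactly optimal rules are known for related scanning problems with one target of known size, at a fixed horizon (Castañón, 1995; arXiv:2612.07553) and in expected time (arXiv:2612.45534). In our problem the amplitudes are unknown and unbounded, and the number of measurements may be far smaller than $n$.

The main contribution of this paper is the exact first-order minimax risk, for every sparsity $1\le k=o(n)$. Adaptivity removes the whole logarithm, and little more than $\log\log(n/k)$ measurements per nonzero entry suffice to reach the optimal constant. For nonnegative signals, the factor $2\log(n/k)$ is replaced by $2/e$. Unknown signs raise the constant by more than half, although they do not affect it in the sequence model.

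Several ingredients have earlier sources. Reducing a shared budget to an average budget for one component follows Whittle (1988), and the language of conservation laws and achievable regions follows Bertsimas and Niño-Mora (1996). Accounting for sensing energy coordinate by coordinate appears in Arias-Castro et al. (2013) and Castro (2014). Screening by the tests of Wald (1947) appears in Malloy and Nowak (2014b). Shrinking a candidate set at a doubly exponential rate is due to Indyk et al. (2011).

**Table 1: Main notation**

| Symbol | Meaning |
|---|---|
| $n,\ k,\ m$ | dimension, sparsity, number of measurements |
| $\Theta$ | set of allowed entries, $\mathbb R_+=[0,\infty)$ or $\mathbb R$ |
| $R_\Theta(n,k,m)$ | adaptive minimax risk |
| $x_S$ | the vector $x$ with entries outside $S$ set to zero |
| $Y,\ \mathbb P_\theta$ | Brownian motion with drift $\theta$, and its law |
| $\tau,\ \beta_\tau$ | a test and its miss function |
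| $\mathcal X$ | achievable region of miss functions |
| $\kappa(\Theta)$ | value of the single-coordinate problem |
| $C$ | an absolute constant, which may change between lines |

## 2 Main Results

### 2.1 Model Formulation

The unknown vector $x\in\Theta^n$ has at most $k$ nonzero entries. A *procedure* observes
$$y_i=\langle a_i,x\rangle+\sigma z_i,\qquad \|a_i\|\le1,\qquad i=1,\dots,m,$$
and outputs an estimate $\hat x$. The $z_i$ are independent standard normal variables, and norms are Euclidean. Each $a_i$ may depend on $y_1,\dots,y_{i-1}$ and on an independent random seed. The limit of $m$ measurements holds on every sample path. Define
$$R_\Theta(n,k,m)=\inf_{\text{procedures}}\ \sup_x\ \mathbb E\|\hat x-x\|^2 .$$

**Theorem 1 (Sharp minimax risk).** *Let $\Theta\in\{\mathbb R_+,\mathbb R\}$, and let $\kappa(\Theta)$ be given by (2) below. Along any sequence with*
$$\frac nk\to\infty,\qquad \frac{m}{k\log\log(n/k)}\to\infty, \tag{1}$$
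*we have*
$$R_\Theta(n,k,m)=\big(\kappa(\Theta)+o(1)\big)\frac{\sigma^2kn}{m}.$$
*The lower bound needs only $n/k\to\infty$.*

By scaling, we take $\sigma=1$ from now on. We study $\kappa(\Theta)$ in Section 2.2, prove the lower bound in Section 2.3, and prove the upper bound in Sections 2.4 and 2.5.

### 2.2 Single-Coordinate Problem and Achievable Region

Under $\mathbb P_\theta$, let $Y_t=\theta t+W_t$, where $W$ is a standard Brownian motion.

**Definition 1 (Test and achievable region).** A *test* is a stopping time $\tau\in[0,\infty]$ of the right-continuous filtration generated by $Y$ and an independent seed. Its *cost* is $\mathbb E_0\tau$, and its *miss function* is $\beta_\tau(\theta)=\mathbb P_\theta(\tau<\infty)$. The *achievable region* is $\mathcal X=\{\beta_\tau:\mathbb E_0\tau\le1\}$, and
$$\kappa(\Theta)=\inf_{\beta\in\mathcal X}\ \sup_{\theta\in\Theta}\ \theta^2\beta(\theta). \tag{2}$$

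Stopping means declaring the coordinate to be zero, which incurs the loss $\theta^2$. Observation time is charged only under $\theta=0$, because almost all coordinates of a sparse vector vanish.

For a test of finite cost, the likelihood ratio identity gives
$$\beta_\tau(\theta)=\mathbb E_0\exp(\theta Y_\tau-\theta^2\tau/2). \tag{3}$$
Applying $\tau$ to $(c^{-1/2}Y_{ct})_{t\ge0}$ and multiplying the result by $c$ gives a test with cost $c\,\mathbb E_0\tau$ and miss function $\beta_\tau(\sqrt c\,\theta)$. Hence
$$\kappa(\Theta)=\inf_{0<\mathbb E_0\tau<\infty}\ \mathbb E_0\tau\cdot\sup_{\theta\in\Theta}\theta^2\beta_\tau(\theta), \tag{4}$$
and this rescaling leaves the product unchanged.

**Theorem 2 (Values of the constants).** *We have $\kappa(\mathbb R_+)=2/e$ and $1.14<\kappa(\mathbb R)\le2\sqrt3/e<1.28$.*

*Proof.* (i) *Nonnegative signals.* If $\mathbb E_0\tau\le1$, then $\mathbb E_0Y_\tau=0$. By (3) and Jensen's inequality, $\beta_\tau(\theta)\ge e^{-\theta^2/2}$. Taking $\theta=\sqrt2$ gives $\kappa(\mathbb R_+)\ge2/e$.

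For $a>0$, let $\tau_a=\inf\{t:Y_t\le a(t-1)\}$. The first-passage formulas for Brownian motion with drift give
$$\mathbb E_0\tau_a=1,\qquad \mathbb E_0\tau_a^2<\infty,\qquad \beta_{\tau_a}(\theta)=\min\{1,e^{-2a(\theta-a)}\}. \tag{5}$$
For $a=1/\sqrt2$ and $\theta\ge0$, we get $\theta^2\beta_{\tau_a}(\theta)\le\theta^2e^{1-\sqrt2\theta}\le2/e$.

(ii) *Signed signals, upper bound.* Let $\tau_+$ and $\tau_-$ be the test $\tau_{1/\sqrt2}$ applied to $Y$ and to $-Y$. Put $\tau=\max(\tau_+,\tau_-)$ and $\nu=\min(\tau_+,\tau_-)$. Then $\theta^2\beta_\tau(\theta)\le2/e$ for all real $\theta$. Since $\nu\le1$ and $|Y_\nu|=(1-\nu)/\sqrt2$,
$$\mathbb E_0\nu=\mathbb E_0Y_\nu^2\ge\tfrac12(1-\mathbb E_0\nu)^2 .$$
Thus $\mathbb E_0\nu\ge2-\sqrt3$ and $\mathbb E_0\tau=2-\mathbb E_0\nu\le\sqrt3$. Now use (4).

(iii) *Signed signals, lower bound.* Let $Z$ be standard normal, and define
$$f(t,y)=\mathbb E\log\cosh\big(y+\sqrt{(2-t)^+}\,Z\big),\qquad w=4e^{-t/2}\cosh y .$$
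We claim that $(1-t/2)^+\le w-1-\log w$. This is clear for $t\ge2$. For $t<2$,
$$1-t/2\le1+\log w-\log4\le w-1-\log w,$$
where the second step is $\log(w/2)\le w/2-1$. Jensen's inequality and the claim yield
$$f(t,y)\le\log\cosh y+(1-t/2)^+\le4e^{-t/2}\cosh y-1-\log4+t/2. \tag{6}$$

Under $\mathbb P_0$, the process $f(t,Y_t)$ is a martingale up to time $2$ and a submartingale afterwards. Also $0\le f(t,y)\le|y|+\sqrt2$, and $Y_{t\wedge\tau}$ is bounded in $L^2$ when $\mathbb E_0\tau<\infty$. Optional stopping, (3) and (6) therefore give
$$2\beta_\tau(1)+2\beta_\tau(-1)\ge c_*-\tfrac12\mathbb E_0\tau,\qquad c_*:=1+\log4+f(0,0).$$
Rescale the test so that $\mathbb E_0\tau=c_*$. Then (4) gives $\kappa(\mathbb R)\ge c_*^2/8$.

To bound $c_*$, let $g(z)=\log(1+e^{-2\sqrt2z})$, so that $f(0,0)=2/\sqrt\pi-\log2+\mathbb Eg(|Z|)$. Expanding the logarithm shows that
$$\int_0^\infty g(z)\,dz=\frac{\pi^2}{24\sqrt2},\qquad \frac{\int_0^\infty z^2g(z)\,dz}{\int_0^\infty g(z)\,dz}=\frac{7\pi^2}{240}.$$
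Jensen's inequality for the density proportional to $g$ gives $\mathbb Eg(|Z|)\ge(\pi^{3/2}/24)e^{-7\pi^2/480}>0.2$. Hence $c_*>3.02$ and $c_*^2/8>1.14$. $\square$

Problem (2) is an infinite-dimensional linear program whose dual variables are priors on the amplitude. For a finitely supported probability measure $G$ on $\Theta$, let
$$\kappa_G=\inf_{\beta\in\mathcal X}\int\theta^2\beta(\theta)\,G(d\theta).$$

**Lemma 3 (Duality).** $\kappa(\Theta)=\sup_G\kappa_G$.

*Proof.* Clearly $\kappa_G\le\kappa(\Theta)$. For the converse we use the theorem of Baxter and Chacon (1977): the $\mathbb P_0$-laws of $(Y,\tau)$, as $\tau$ ranges over randomized stopping times with values in $[0,\infty]$, form a weakly compact set. The subset $\mathcal Q$ with $\mathbb E_0\tau\le1$ is closed, and its members are carried by $\{\tau<\infty\}$. By (3), $\beta_\tau(\theta)$ is the integral of a nonnegative continuous function, so it is lower semicontinuous on $\mathcal Q$.

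Fix $c<\kappa(\Theta)$. The open sets $\{\theta^2\beta_\tau(\theta)>c\}$, $\theta\in\Theta$, cover $\mathcal Q$. So finitely many values $\theta_1,\dots,\theta_l$ suffice to cover it. The set $\{(\theta_i^2\beta(\theta_i))_{i\le l}:\beta\in\mathcal X\}$ is convex, since tests can be mixed, and it is disjoint from $(-\infty,c]^l$. A separating hyperplane has a nonnegative normal vector. Normalizing this vector gives a prior $G$ with $\kappa_G\ge c$. $\square$

To respect a hard budget, we will need nearly optimal tests with light tails.

**Lemma 4.** *For every $\eta>0$ there is a test with $\mathbb E_0\tau\le1$, $\mathbb E_0\tau^2<\infty$ and $\sup_{\theta\in\Theta}\theta^2\beta_\tau(\theta)\le\kappa(\Theta)+\eta$.*

*Proof.* Let $\nu=\inf\{t\ge H:|Y_t|\le t/\sqrt H\}$. For $t\ge H$ we have $\mathbb P_0(\nu>t)\le2e^{-t/(2H)}$.

If $\theta\ge2/\sqrt H$ and $\nu<\infty$, then $-W_t\ge\theta t/2$ for some $t\ge H$. At that time the martingale $\exp(-\theta W_t/2-\theta^2t/8)$ is at least $e^{\theta^2H/8}$. The maximal inequality gives $\beta_\nu(\theta)\le e^{-\theta^2H/8}$. Using symmetry, and the trivial bound for $|\theta|<2/\sqrt H$, we get $\theta^2\beta_\nu(\theta)\le4/H$ for all $\theta$.

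Take $H=8/\eta$, and let $\tau$ be the minimum of $\nu$ and a test that is within $\eta/2$ of the infimum in (2). $\square$

### 2.3 Conservation Law

Coordinate $j$ receives the sensing energy $\sum_ia_{ij}^2$, and these energies sum to at most $m$. The next theorem uses this energy as the clock of a Brownian motion.

**Theorem 5 (Conservation law).** *Consider a procedure with worst-case risk $R<\infty$. Put*
$$n'=n-k+1,\qquad \varepsilon=k/n',\qquad r=Rm/(kn').$$
*For every finitely supported prior $G$ on $\Theta$, there are a bounded test $T$ and a random variable $d$, measurable at time $T$, such that*
$$\mathbb E_0T\le1,\qquad \mathbb E_0d^2\le r\varepsilon,\qquad \int\mathbb E_\theta(d-\theta)^2\,G(d\theta)\le r. \tag{7}$$

*Proof.* Let $u=\sqrt{n'/m}$. Use the seed to draw distinct positions $J_1,\dots,J_{k-1},J$ uniformly at random, and independent amplitudes $\theta_1,\dots,\theta_{k-1}$ from $G$. Put $x^0=u\sum_{l<k}\theta_le_{J_l}$.

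We simulate the procedure on $x^0+u\theta e_J$ without knowing $\theta$. Start with $t_0=0$. When the procedure asks for $a_i$, set $c_i=ua_{iJ}$ and $t_i=t_{i-1}+c_i^2$, and answer
$$y_i=\langle a_i,x^0\rangle+(Y_{t_i}-Y_{t_{i-1}})/c_i .$$
If $c_i=0$, replace the last term by a fresh standard normal variable. By the strong Markov property, the last term is conditionally $N(c_i\theta,1)$, so the simulation is exact. Let $T=t_m\le n'$ and $d=\hat x_J/u$.

Under $\mathbb P_0$, condition on $(J_l,\theta_l)_{l<k}$. The simulated run is then independent of $J$, which is uniform on $n'$ positions where $x^0$ vanishes. Hence $\mathbb E_0T\le u^2m/n'=1$ and $\mathbb E_0d^2\le R/(u^2n')=r\varepsilon$.

If instead $\theta$ is drawn from $G$, the $k$ pairs of position and amplitude are exchangeable. The expected squared error at $J$ is then at most $R/k=u^2r$. $\square$

For nonnegative signals, (7) gives a finite-sample bound through a constrained risk inequality in the spirit of Brown and Low (1996). Let $\ell=\exp(\theta Y_T-\theta^2T/2)$, so that $\mathbb E_0\ell=1$ and $\mathbb E_0\log\ell\ge-\theta^2/2$. For $\lambda>0$, two applications of Jensen's inequality give
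$$\mathbb E_0\frac{\lambda\ell}{\lambda+\ell}\ge\exp\big(\mathbb E_0\log\ell-\mathbb E_0\log(1+\ell/\lambda)\big)\ge\frac{e^{-\theta^2/2}}{1+1/\lambda}. \tag{8}$$

**Theorem 6 (Lower bounds).** *For all $1\le k\le n$ and $m\ge1$,*
$$R_{\mathbb R_+}(n,k,m)\ge\frac2e\cdot\frac{kn'}{m}\cdot\frac1{(1+\sqrt{k/n'})^2}. \tag{9}$$
*Moreover, if $n/k\to\infty$, then $\liminf mR_\Theta(n,k,m)/(kn)\ge\kappa(\Theta)$ for both choices of $\Theta$.*

*Proof.* Let $G$ be the point mass at $\theta=\sqrt2$. For every real $d$,
$$\lambda d^2+\ell(d-\theta)^2\ge\theta^2\frac{\lambda\ell}{\lambda+\ell}.$$
Taking $\mathbb E_0$ and using (7) and (8) gives $r(1+\lambda\varepsilon)(1+1/\lambda)\ge2/e$. The choice $\lambda=\varepsilon^{-1/2}$ proves (9).

For the second statement, consider procedures along a sequence with $\varepsilon\to0$ and $r\to r_\infty<\infty$. Since $n'/n\to1$, it suffices to show $r_\infty\ge\kappa(\Theta)$. Fix a prior $G$ and numbers $\gamma,K>0$. By Theorem 2 and rescaling, there is a test $\nu$ of cost at most $K$ with $\theta^2\beta_\nu(\theta)\le2/K$ for all real $\theta$.

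Define a test $\tau$ as follows. Stop at $T$ if $|d|\le\gamma$, and otherwise run $\nu$ on the increments of $Y$ after $T$. By (7) and Markov's inequality, $\mathbb E_0\tau\le1+\xi$, where $\xi=Kr\varepsilon/\gamma^2\to0$. Since $|\theta|\mathbf 1\{|d|\le\gamma\}\le|d-\theta|+\gamma$, Minkowski's inequality gives
$$\int\theta^2\beta_\tau\,dG\le(\sqrt r+\gamma)^2+2/K .$$
Stopping at time zero with probability $\xi/(1+\xi)$ reduces the cost to at most one. It increases the integral by at most $\xi\int\theta^2dG\to0$. Thus $\kappa_G\le(\sqrt{r_\infty}+\gamma)^2+2/K$. Let $\gamma\to0$ and $K\to\infty$, and apply Lemma 3. $\square$

### 2.4 Coarse Localization with Few Measurements

The upper bound uses a subroutine that finds $O(k)$ coordinates carrying nearly all of the signal. Its guarantee must hold in expectation for arbitrarily large amplitudes, so a small fixed failure probability is not enough. We build it in three steps. The first is a variant of the usual least-squares analysis (Raskutti et al., 2011) that needs only $O(k)$ rows.

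**Lemma 7.** *Let $L\ge2$, $N\le kL$, $M\ge32k$ and $p\ge1$. There is an $M\times N$ matrix $A$, with rows of norm at most one, that has the following property. Let $V\in\mathbb R^{N\times p}$ have at most $k$ nonzero rows, and observe $AV+Z$, where $Z$ has independent standard normal entries. Let $\hat V$ be the least-squares estimate among matrices with at most $k$ nonzero rows. Then $\|\hat V-V\|_F^2\le\mathcal E$, where $\mathcal E$ is a function of $Z$ alone and*
$$\mathbb E\,\mathcal E\le CpL^{1/3}kN/M .$$

*Proof.* If $N=1$, take a column of ones. Otherwise let $s=\min(2k,N)\ge2$. There are at most $(eL)^{2k}$ sets of $s$ columns. The least singular value of an $M\times s$ standard Gaussian matrix, with $M\ge s\ge2$, satisfies
$$\mathbb P(\sigma_{\min}\le t)\le\left(\frac{et\sqrt M}{M-s+1}\right)^{M-s+1}$$
(Halko et al., 2011, Proposition A.3).

Take $t=\sqrt M(eL)^{-1/8}/(4e)$. Since $M-s+1\ge M/2$, the union bound over column sets is at most $(eL)^{2k-M/16}2^{-M/2}<1/2$. Together with Markov's inequality, this gives an $M\times N$ matrix $\Gamma$ with $\|\Gamma\|_F^2\le2MN$ whose $s$-column submatrices all have $\sigma_{\min}>t$.

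By the Schur–Horn theorem, there is an orthogonal matrix $O$ such that the rows of $O\Gamma$ have equal norms. Set $A=O\Gamma/\sqrt{2N}$. Its rows have norm at most one, and
$$\|v\|^2\le C(N/M)L^{1/4}\|Av\|^2\quad\text{for every $s$-sparse }v. \tag{10}$$

Let $H=\hat V-V$, and let $P_S$ be the projection onto the span of the columns of $A$ in $S$. Optimality of $\hat V$ gives $\|AH\|_F^2\le2\langle Z,AH\rangle$. Hence $\|AH\|_F^2\le4\max_{|S|=s}\|P_SZ\|_F^2$. Each $\|P_SZ\|_F^2$ is chi-squared with at most $2kp$ degrees of freedom, so
$$\mathbb E\max_S\|P_SZ\|_F^2\le4\log\sum_S\mathbb Ee^{\|P_SZ\|_F^2/4}\le4\log\big((eL)^{2k}2^{kp}\big)\le Ckp\log L .$$
Apply (10) to each column of $H$, and use $L^{1/4}\log L\le CL^{1/3}$. $\square$

In the next two lemmas, $\rho\ge16$ and $\Lambda=\log\log\rho\ge1$.

**Lemma 8.** *There is an absolute constant $C_1$ with the following property. If $N\le\rho k$ and $M\ge C_1k(\log(2k)+\Lambda)$, some procedure uses at most $M$ measurements and returns a set $S$ with $|S|\le k$ on every input $v\in\mathbb R^N$. For $k$-sparse $v$ it satisfies*
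$$\mathbb E\|v_{S^c}\|^2\le C\log(2k)\,kN/M .$$

*Proof.* If $N\le k$, return all coordinates. Otherwise pad with zero coordinates so that $N/k$ is a power of two, which at most doubles $N$. For $t\ge0$ put
$$L_t=2^{2^t},\quad q_t=\lceil3\cdot2^{-t}\log_2(2k)\rceil,\quad p_t=4q_t,\quad M_t=32k+\Big\lfloor\frac{M}{2^{t+2}p_t}\Big\rfloor .$$
Round $t$ starts with $N_t$ candidate coordinates, where $N_0=N$. If $N_t=k$, return them. Otherwise split them into $B_t=\min(kL_t,N_t)$ buckets of size $b=N_t/B_t$. Write $p=p_t$ and $q=q_t$.

*Probe vectors.* For each bucket $I$, choose vectors $g_{I1},\dots,g_{Ip}$ supported on $I$. If $b>p$, they form a uniformly random orthonormal system. If $b\le p$, list each coordinate vector $\lfloor p/b\rfloor$ times and fill up with zero vectors. For $v_I\ne0$, let
$$\gamma_I=\sum_i\langle g_{Ii},v\rangle^2/\|v_I\|^2 .$$
In the first case $\gamma_I$ has law $\mathrm{Beta}(p/2,(b-p)/2)$, so
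$$\mathbb E\gamma_I^{-q}=\prod_{i=1}^q\frac{b/2-i}{p/2-i}\le(2b/p)^q .$$
In the second case $\gamma_I\ge p/(2b)$. At most $k$ buckets have $v_I\neq0$. Taking the maximum over these, we get in both cases
$$\mathbb E\max_I\gamma_I^{-1}\le k^{1/q}\,\frac{2b}p\le L_t^{1/3}\,\frac{2b}p. \tag{11}$$

*Measurements.* Let $V_{Ii}=\langle g_{Ii},v\rangle$, and take the $M_t\times B_t$ matrix $A$ of Lemma 7 with $L=L_t$. The $(l,i)$ entry of $AV$ is the inner product of $v$ with $\sum_IA_{lI}g_{Ii}$, a vector of norm at most one. So we can observe $AV+Z$ with $pM_t$ measurements. Keep $k$ buckets that include all nonzero rows of $\hat V$, and drop the others.

*Loss.* On a dropped bucket, the row of $V$ equals the row of $V-\hat V$. The squared norm of the dropped part of $v$ is therefore at most $\mathcal E\max_I\gamma_I^{-1}$. These two factors are independent given the earlier rounds. By Lemma 7 and (11), the expected loss in round $t$ is at most $CL_t^{2/3}kN_t/M_t$.

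We have $N_{t+1}=\max(N_t/L_t,k)$, so $N_t=2N/L_t$ in every round that is executed. The total expected loss is at most
$$C\,\frac{kN}M\sum_{t\ge0}2^tp_tL_t^{-1/3}\le C\log(2k)\frac{kN}M .$$

*Budget.* An executed round has $N_t>k$, and hence $L_t<4\rho$. So there are at most $C\Lambda$ rounds. They use
$$\sum_tp_tM_t\le Ck(\log(2k)+\Lambda)+M/2$$
measurements, which is at most $M$ when $C_1$ is large enough. $\square$

To remove $\log(2k)$, we split the problem into pieces of small sparsity.

**Definition 2 (Balanced random partition).** To partition $N$ coordinates into $B$ buckets, write them in rows of length $B$, padding the last row. Permute each row independently and uniformly, and take the columns as buckets.

Each bucket has at most $\lceil N/B\rceil$ coordinates. Fix a $k$-sparse vector and one of its nonzero coordinates. The number of other nonzero coordinates in the same bucket is a sum of independent Bernoulli variables with total mean at most $k/B$.

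**Lemma 9 (Coarse localization).** *There is an absolute constant $C_2$ with the following property. If $N\le\rho k$ and $M\ge C_2k\Lambda$, some procedure uses at most $M$ measurements and returns a set $S$ with $|S|\le7k$ such that, for every $k$-sparse $v\in\mathbb R^N$,*
$$\mathbb E\|v_{S^c}\|^2\le C\Lambda\,kN/M .$$

*Proof.* Let $k'=\lceil\log\rho\rceil$, so that $\log(6k')\le C\Lambda$. If $N\le k$, return all coordinates. If $k\le k'$, use Lemma 8. Otherwise let $B=\lceil k/k'\rceil$, so that $k\le Bk'\le2k$.

First apply Lemma 7 with $p=1$, $L=\rho$ and $\lfloor M/2\rfloor$ rows. Let $S_0$ be the support of the estimate, and let $w=v_{S_0^c}$. Then $\mathbb E\|w\|^2\le C\rho^{1/3}kN/M$. We can measure $w$ by setting the sensing vector to zero on $S_0$.

Next take a balanced random partition into $B$ buckets. Each has size at most $2N/B\le3\rho k'$. On each bucket, apply Lemma 8 to $w$ with sparsity $3k'$ and $\lfloor M/(2B)\rfloor$ measurements, which is allowed when $C_2$ is large. Return the union of $S_0$ and the resulting sets. Its size is at most $k+3k'B\le7k$.

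A bucket with at most $3k'$ nonzero entries has expected loss at most $C\Lambda k'N/M$. Together, such buckets contribute at most $C\Lambda kN/M$. By the exponential Markov inequality, a given nonzero coordinate lies in a bucket with more than $3k'$ nonzero entries with probability at most $e^{(e-1)k'-3k'}\le1/\rho$. Those buckets contribute at most $\mathbb E\|w\|^2/\rho\le CkN/M$. $\square$

### 2.5 Optimality of the Screening Procedure

We now run the single-coordinate test on buckets of coordinates. Pooling $b$ coordinates divides the squared signal by $b$, but it multiplies the number of measurements available per test by $b$. Thus the signal-to-noise ratio is preserved, and far fewer than $n$ tests are needed.

Assume (1), and let $\rho=n/k$ and $\Lambda=\log\log\rho$. Fix $\eta\in(0,1/5)$ and a test $\tau$ with $\mathbb E_0\tau\le1$ and $\mathbb E_0\tau^2<\infty$. By (1), we can choose integers $L$ with
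$$L/\Lambda\to\infty,\qquad kL/m\to0,\qquad kL/n\to0 .$$
Set
$$B=kL,\qquad b=\lceil n/B\rceil,\qquad h=\frac{B}{(1-5\eta)m},\qquad M=\lfloor\eta m\rfloor .$$
Then
$$bh=\frac{(1+o(1))\,n}{(1-5\eta)m}. \tag{12}$$

**Algorithm 1 (Screening procedure)**

1. *Remove large entries.* Apply Lemma 9 to $x$ with $M$ measurements, obtaining $S_1$. Let $w=x_{S_1^c}$.
2. *Screen.* Take a balanced random partition into $B$ buckets, and treat each bucket $I$ in turn.
   - Measure repeatedly with $\mathbf 1_{I\setminus S_1}/\sqrt b$.
   - Let $Y_{ih}$ be $\sqrt h$ times the sum of the first $i$ outcomes. Interpolate with independent Brownian bridges, and run $\tau$ on this path with a fresh seed.
   - Discard the bucket at the first $i$ with $\tau<ih$. Keep it if this has not happened after $\lceil\sqrt L/h\rceil$ measurements.
   - If this step has used $\lfloor(1-3\eta)m\rfloor$ measurements in total, end it and keep all buckets not yet discarded.
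3. *Localize.* Among the coordinates outside $S_1$, let $D$ be those discarded and $U$ those kept. Apply Lemma 9 to the coordinates in $U$ with $M$ measurements, obtaining $S_2$.
4. *Estimate.* Measure each coordinate of $S_1\cup S_2$ directly $\lfloor M/(14k)\rfloor$ times, and output its sample mean. Output zero elsewhere.

Far enough along the sequence, Lemma 9 applies in Steps 1 and 3. The algorithm never uses more than $m$ measurements.

**Lemma 10.** *Uniformly over $k$-sparse $x\in\mathbb R^n$, Algorithm 1 satisfies $\mathbb E\|\hat x-x_{D^c}\|^2=o(kn/m)$.*

*Proof.* Implicit constants may depend on $\eta$ and $\tau$. Condition on $S_1$ and the partition, and draw the noise for every bucket in advance. The law of a Brownian bridge does not depend on the drift. Hence the paths in Step 2 are independent Brownian motions, and the path of bucket $I$ has drift
$$\theta_I=\frac1{\sqrt{bh}}\sum_{j\in I}w_j. \tag{13}$$

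Call a bucket empty if $w_I=0$, and consider Step 2 without its overall limit. The nonempty buckets use at most $k(\sqrt L/h+1)=o(m)$ measurements. An empty bucket uses at most $\tau/h+1$. The total over empty buckets therefore has mean at most $(1-5\eta)m+B$ and variance $O(B/h^2)=O(m^2/B)$. By Chebyshev's inequality, the overall limit is reached with probability $O(1/B)$.

Without that limit, an empty bucket is kept with probability at most $\mathbb P_0(\tau\ge\sqrt L)=O(1/L)$. Therefore
$$\mathbb E|U|\le bk+O(bB/L)+O(n/B)=O(n/L).$$
Applying Lemma 9 conditionally on $U$ gives
$$\mathbb E\|x_{U\setminus S_2}\|^2\le C\Lambda k\,\mathbb E|U|/M=O(\Lambda/L)\,kn/m=o(kn/m).$$
Finally, the expected squared error on $S_1\cup S_2$ is at most $14k/\lfloor M/(14k)\rfloor=O(k^2/m)=o(kn/m)$. $\square$

*Proof of Theorem 1.* The lower bound is Theorem 6. For the upper bound, run Algorithm 1 with the test from Lemma 4. Since $\hat x$ vanishes on $D$,
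$$\|\hat x-x\|^2=\|x_D\|^2+\|\hat x-x_{D^c}\|^2 .$$

Condition on $S_1$, and fix $j$ with $w_j\ne0$. With probability at most $k/B=1/L$, its bucket contains another nonzero entry of $w$. Otherwise, by (13), its bucket has drift $w_j/\sqrt{bh}\in\Theta$, and it is discarded only if $\tau<\infty$. Thus
$$w_j^2\,\mathbb P(j\in D\mid S_1)\le\frac{w_j^2}L+w_j^2\,\beta_\tau\Big(\frac{w_j}{\sqrt{bh}}\Big)\le\frac{w_j^2}L+bh\big(\kappa(\Theta)+\eta\big).$$
Sum over the at most $k$ such coordinates. By Lemma 9, $\mathbb E\|w\|^2/L=O(\Lambda/L)\,kn/m=o(kn/m)$. Together with (12) and Lemma 10, this gives
$$\limsup\frac{m}{kn}R_\Theta(n,k,m)\le\frac{\kappa(\Theta)+\eta}{1-5\eta}.$$
Let $\eta\to0$. $\square$

## 3 Application to Compressive Binary Search

In this section $k=1$, and the nonzero entry is positive.

### 3.1 The Optimal Error Probability

Suppose $x=\mu'e_j$, where $j$ and $\mu'\ge\mu$ are unknown. Let $P^*(n,m,\mu)$ be the smallest worst-case probability of misidentifying $j$ with $m$ measurements.

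**Theorem 11.** *For all $n$, $m$ and $\mu$,*
$$P^*(n,m,\mu)\ge e^{-\mu^2m/(2n)}-2/\sqrt n .$$
*If $n\to\infty$, $m/\log\log n\to\infty$ and $\mu^2m/n\to s\in(0,\infty)$, then $P^*(n,m,\mu)\to e^{-s/2}$.*

*Proof.* Use the simulation in the proof of Theorem 5 with $k=1$ and $\theta=\mu\sqrt{m/n}$. The bound $\mathbb E_0T\le1$ there does not involve the risk. Let $F$ be the event that the procedure outputs $J$. Then $\mathbb P_0(F)=1/n$, and (8) gives
$$\frac\lambda n+\mathbb P_\theta(F^c)\ge\mathbb E_0\min(\lambda,\ell)\ge\frac{e^{-\theta^2/2}}{1+1/\lambda}.$$
Taking $\lambda=\sqrt n$ proves the lower bound.

For the upper bound, run Algorithm 1 with the test $\tau_a$, where $a=\sqrt s/2$. Output an index that maximizes $\hat x_i$. By (5), (12) and (13), uniformly in $j$ and $\mu'\ge\mu$,
$$\mathbb P(j\in D)\le\exp\big(s/2-s\sqrt{1-5\eta}\big)+o(1).$$
If $j\notin D$ and the output is wrong, then $\|\hat x-x_{D^c}\|^2\ge\mu^2/2$. By Lemma 10 and Markov's inequality, this has probability $o(1)$. Let $\eta\to0$. $\square$

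For a fixed error probability $\delta$, the sharp amplitude threshold is therefore $\mu=\sqrt{2\log(1/\delta)\,n/m}$. At $\delta=1/2$, the critical value of $\mu^2m/n$ is $2\log2$, between the earlier bounds $1$ and $16\log2$.

### 3.2 The Number of Measurements

The iterated logarithm in (1) cannot be dropped. We show this by adapting the information-growth argument of Price and Woodruff (2013) to the present noise model.

**Lemma 12.** *For $n\ge16$, we have $R_{\mathbb R_+}(n,1,m)\ge\frac n4\big(n^{2^{-m-2}}-2\big)$. In particular, $mR_{\mathbb R_+}(n,1,m)/n\to\infty$ if $n\to\infty$ and $1\le m\le\frac12\log_2\log n$.*

*Proof.* We may assume that $\mu^2:=n(n^{2^{-m-2}}-2)$ is positive. Let $x=\mu e_J$ with $J$ uniform. Let $I_i$ be the mutual information between $J$ and the first $i$ outcomes, given the seed.

Bound the conditional entropy of $y_i$ by its cross-entropy with the standard Cauchy density. Then apply Jensen's inequality to the noise:
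$$I_i-I_{i-1}\le\mathbb E\log\big(\pi(1+y_i^2)\big)-\tfrac12\log(2\pi e)\le\mathbb E\log(2+\mu^2a_{iJ}^2).$$
The Donsker–Varadhan inequality, applied to the posterior of $J$ and the uniform distribution, bounds the right side by $I_{i-1}+\log(2+\mu^2/n)$. Hence
$$I_m\le2^m\log(2+\mu^2/n)=\tfrac14\log n .$$
By Fano's inequality, the index maximizing $\hat x_i$ is wrong with probability at least $1/2$. On that event $\|\hat x-x\|^2\ge\mu^2/2$. $\square$

## 4 Conclusion and Future Work

We determined the first-order minimax risk of adaptive compressed sensing in the sparse regime. A conservation law for sensing energy reduces every procedure to a stopping problem for one Brownian motion. Screening buckets of coordinates attains the value of that problem, even when $m$ is much smaller than $n$. The constant is $2/e$ for nonnegative signals, and the same method gives the sharp threshold of compressive binary search.

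Some questions remain. For signed signals, the constant is characterized exactly by (2) and by its dual in Lemma 3, but we have no closed form and only the bounds of Theorem 2. Lemma 12 shows that the order $k\log\log(n/k)$ in (1) is right for bounded $k$, while fewer measurements may suffice when $k$ grows. We have also not treated sparsity proportional to $n$.
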